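# How many modes can quantile normalization create? Sharp bounds for two Gaussian components with varying weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile normalization aligns density curves by averaging their quantile functions. Gallón, Loubes and Maza proved its consistency, and observed in simulations that it distorts Gaussian mixtures whose weights vary. We determine how large this distortion can be when the quantile functions are known exactly, the mixtures have two unit-variance components at distance $D\to\infty$, and the weight ranges over a fixed compact interval of $(0,1)$. Every input curve has at most two modes. The largest possible number of modes of the normalized density is $\exp\{(\kappa+o(1))De^{D^2/8}\}$, with an explicit constant $\kappa$. Laws of the weight that are uniformly close to the uniform law already approach this growth. If only modes separated by dips of a factor two are counted, the maximum has exact order $e^{D^2/8}/D$.

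**Keywords:** Gaussian mixtures; Number of modes; Quantile normalization; Structural expectation; Wasserstein barycenter

## 1. Introduction

Expression measurements from different microarrays have different distributions, largely for technical reasons, and must be put on a common scale before they are compared. The quantile normalization of Bolstad et al. [5] takes as common distribution the one whose quantile function is the average of those of the arrays. One would like its density to resemble the individual densities, and in particular to have a similar number of modes.

Gallón, Loubes and Maza [11] showed that the method consistently estimates the structural expectation of [8], which is a Wasserstein barycenter [1]. Rates for estimating this barycenter are given in [3,6]. The simulations in [11] also reveal a defect. For Gaussian mixtures with fixed components and uniformly distributed weights (their Case 4), the normalized density does not have the shape of the sample curves. This motivates their manifold normalization, but the size of the defect is not quantified.

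Barycenters of Gaussian mixtures need not be Gaussian mixtures, which led Delon and Desolneux [7] to modify the metric. The closest work is that of Zobel and Munk [15], who study which shape constraints survive quantile averaging and give a counterexample for unimodality. We know of no earlier bound on the number of modes of a quantile average of Gaussian mixtures. For ordinary mixtures this question has a long history; see [2]. In particular, a mixture of unit-variance Gaussians with means in an interval of length $D$ has $O(D^2)$ modes [9,13], and this order is attained [12].

We answer the question, as $D\to\infty$, for the simplest form of Case 4: two unit-variance components at distance $D$, exact quantile functions, and a weight in a fixed compact interval of $(0,1)$. The number of modes has a bound that does not depend on the number of arrays. The best such bound is doubly exponential in $D^2$, and we find its logarithm to first order. This is therefore the strongest guarantee on the number of modes that can accompany the consistency theorem of [11] in this model.

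The upper bound counts zeros of a holomorphic function, as in [9,13]. The lower bound uses duality and a rescaling argument in the manner of Simon [14]. A related exponential relation between degree and length occurs in polynomial approximation with the weight $e^{-|x|}$ [4,10].

Section 2 sets out the model. Section 3 treats the total number of modes, and Section 4 the pronounced ones. Section 5 concludes. Appendix A contains the proofs.

## 2. Statistical model for weight variations

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $a=D/2$. Define

$$F_w(x)=w\Phi(x+a)+(1-w)\Phi(x-a),\qquad f_w=F_w',\qquad Q_w=F_w^{-1},\qquad q_w=Q_w'.$$

Fix $W=[w_1,w_2]$ with $0<w_1<w_2<1$. Array $i$ has distribution $F_{\omega_i}$, where $\omega_1,\dots,\omega_m$ are independent with law $\Pi$ on $W$. This is the warping model of [11], with common distribution $F_{1/2}$ and warps $Q_{\omega_i}\circ F_{1/2}$.

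The structural expectation has quantile function $Q_\Pi$ and density $f_\Pi$ given by

$$Q_\Pi(u)=\int Q_w(u)\,\Pi(dw),\qquad f_\Pi(Q_\Pi(u))=\frac1{q_\Pi(u)},\qquad q_\Pi=Q_\Pi'.$$

Quantile normalization of the $m$ exact curves gives $f_{\Pi_m}$, where $\Pi_m$ is the empirical law of the weights. This is the estimator (4) of [11].

A *mode* is a strict local maximum. The function $q_\Pi$ is real-analytic and nonconstant, and its local minima correspond to the modes of $f_\Pi$. Each $f_w$ has at most two modes. So does the cross-sectional mean of the curves, which is again of the form $f_w$.

Our results involve the overlap of the components and the length of $W$ in the Fisher metric of a Bernoulli parameter:

$$p=\Phi(-D/2)\sim\sqrt{\frac2\pi}\,\frac{e^{-D^2/8}}D,\qquad \Lambda=\int_W\frac{dw}{\sqrt{w(1-w)}}.$$

## 3. Number of modes of the structural expectation

**Theorem 1.** *Fix $W$, and let $\mathcal N(D)$ be the supremum of the number of modes of $f_\Pi$ over all laws $\Pi$ on $W$. Then $\mathcal N(D)$ is finite for large $D$, and*

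$$\log\mathcal N(D)\sim\frac{\pi\Lambda}{8p}\sim\frac{\pi\sqrt{2\pi}}{16}\,\Lambda\,D\,e^{D^2/8}\qquad(D\to\infty).$$

The constant has a geometric explanation. The function $Q_w$ has branch points near $w\pm2ip\sqrt{w(1-w)}$. In the coordinate $\arcsin(2u-1)$, these points bound a strip of half-width $2p$ and length $\Lambda$. Seen from the centre, the ends of this strip have harmonic measure about $e^{-\pi\Lambda/(8p)}$, and its reciprocal governs the possible number of zeros.

The lower bound is part of the next theorem, which shows that a small change in the uniform law used in [11] is enough.

**Theorem 2.** *Fix $W$.*

*(i) If $\Pi$ is uniform on $W$, the number of modes of $f_\Pi$ stays bounded as $D\to\infty$.*

*(ii) For each $\varepsilon\in(0,1)$ there are $C$ and $D_0$ such that, for $D\ge D_0$, some law $\Pi$ on $W$ has a density $\rho$ with*

$$\sup_{w\in W}\big|\,|W|\rho(w)-1\big|\le C/D,$$

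*and $f_\Pi$ has at least $\exp\{(1-\varepsilon)\pi\Lambda/(8p)\}$ modes. Almost surely, so does $f_{\Pi_m}$ for all sufficiently large $m$.*

Signed combinations of the functions $q_w$ can easily be made to oscillate. The difficulty is that $\Pi$ must be positive. The following cancellation inequality resolves it.

**Proposition 1.** *Fix $W$ and $\varepsilon\in(0,1)$, and let $u_0$ be the midpoint of $W$ in the Fisher metric. There are $C$ and $D_0$ such that the following holds for $D\ge D_0$ and $1\le N\le\exp\{(1-\varepsilon)\pi\Lambda/(8p)\}$. If the real numbers $c_1,\dots,c_N$ are not all zero, then*

$$\psi(w)=\sum_{j=1}^N\frac{c_j}{j!}\,q_w^{(j)}(u_0)$$

*is not identically zero on $W$, and*

$$\Big|\int_W\psi\Big|\le\frac CD\int_W|\psi|.$$

## 4. Pronounced modes and the number of arrays

Theorem 1 counts modes of any height. We now count those that would stand out on a plot. The number of *pronounced modes* of a density $f$ is the largest $r$ for which there are points $x_1<y_1<x_2<\dots<y_{r-1}<x_r$ with

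$$f(y_j)\le\tfrac12\min\{f(x_j),f(x_{j+1})\}\qquad(1\le j<r).$$

**Theorem 3.** *There is a constant $C$, depending only on $W$, such that the following holds for large $D$.*

*(i) For every law $\Pi$ on $W$, $f_\Pi$ has at most $C/(D^2p)$ pronounced modes.*

*(ii) If the weights are uniform on $W$, the expected number of pronounced modes of $f_{\Pi_m}$ is at least $m-1-Cm\sqrt{mD^2p}$.*

*Consequently, the largest possible number of pronounced modes has order $1/(D^2p)\asymp e^{D^2/8}/D$.*

With uniform weights, then, almost every array contributes a pronounced mode while $1\ll m\ll e^{D^2/8}/D$. This happens although the structural expectation has a bounded number of modes by Theorem 2(i).

## 5. Conclusions

For two equal-variance Gaussian components at a large distance, the failure observed in [11] has two sizes. The maximal number of pronounced modes is exponential in $D^2$, and ordinary samples with uniform weights reach its order. The maximal number of all modes is doubly exponential, and occurs in the structural expectation itself. A rule that returns one of the exact input curves, as manifold normalization does, has at most two modes.

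The law in Theorem 2(ii) comes from an existence argument, and we do not estimate $D_0$ or the number of arrays needed there. We have not treated unequal variances, further components, or sampling within arrays.

## Appendix A

Throughout, $a$ is large. Positive constants $c,C$ depend only on $W$ and, where it occurs, on $\varepsilon$.

### A.1. Preliminary estimates

For $0<\operatorname{Re}w<1$ put $\sigma(w)=\sqrt w\sqrt{1-w}$ and $x_w=(\log w-\log(1-w))/(2a)$. For complex $x$,

$$f_w(x)=2\sigma(w)\varphi(a)e^{-x^2/2}\cosh(a(x-x_w)),\tag{A.1}$$

$$F_w(x)-w=(1-w)\Phi(x-a)-w\Phi(-x-a).\tag{A.2}$$

Since $p\sim\varphi(a)/a$, we have $\Phi(s/a-a)/p\to e^s$ locally uniformly in $\mathbb C$. Hence, locally uniformly in $s$ and $w$,

$$\frac{F_w(x_w+s/a)-w}{2p\sigma(w)}\longrightarrow\sinh s.\tag{A.3}$$

Fix a compact interval $I\subset(0,1)$ with $W$ in its interior, and a constant $C_1$ with $I\subset(\Phi(-C_1),\Phi(C_1))$. Put $X=a+C_1$. For $w\in W$ we have $|Q_w|<X$ on $I$ and $F_w(\pm X)\notin I$. The function

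$$G(x)=\partial_wF_w(x)=\Phi(x+a)-\Phi(x-a)$$

satisfies $c\le G\le1$ on $[-X,X]$.

Let $w\in W$, $u\in I$ and $x=Q_w(u)$. The definition of $f_w$ and (A.2) give

$$f_w(x)\asymp\varphi(a-|x|),\qquad |u-w|+p\asymp\Phi(|x|-a).\tag{A.4}$$

As $c\Phi(-z)\le\varphi(z)\le Ca\Phi(-z)$ for $-C_1\le z\le a$, it follows that

$$\frac c{a(|u-w|+p)}\le q_w(u)\le\min\Big\{\frac C{|u-w|},\frac C{ap}\Big\}.\tag{A.5}$$

Let $g=\log f_w$, so that $g'(x)=-x+a\tanh(a(x-x_w))$. This function has at most three zeros, and $|g'|\le3a$ on $[-X,X]$. At $x=Q_w(u)$,

$$q_w'=-g'q_w^2,\qquad q_w''=(2g'^2-g'')q_w^3.\tag{A.6}$$

We have $g''\le-1/2$ for $|x|\ge1$, and $q_w\ge\sqrt{2\pi}$ everywhere. By (A.2), therefore,

$$q_w''(u)\ge1\quad\text{if }0<u<1\text{ and }|u-w|>\Phi(1-a).\tag{A.7}$$

Finally, put $\ell=\Lambda/2$ and $\theta(\zeta)=\{1+\sin(\zeta+\arcsin(2u_0-1))\}/2$. This map is conformal near $[-\ell,\ell]$, takes that interval onto $W$, and satisfies

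$$\theta(t+iy)=\theta(t)+iy\,\sigma(\theta(t))+O(y^2).\tag{A.8}$$

**Lemma 1.** *Let $S(u)=\int_Wq_w(u)\,dw$. Then*

$$S'(u)=\frac1{(f_{w_1}G)(Q_{w_1}(u))}-\frac1{(f_{w_2}G)(Q_{w_2}(u))}.\tag{A.9}$$

*Every compact interval $J\subset(w_1,w_2)$ has a fixed complex neighbourhood on which $S'$ is holomorphic and converges uniformly as $a\to\infty$.*

**Proof.** Since $\partial_wQ_w=-G(Q_w)q_w$, we have $S(u)=\int_{Q_{w_2}(u)}^{Q_{w_1}(u)}dx/G(x)$. This gives (A.9). Locally uniformly in $y\in\mathbb C$,

$$F_{w_1}(y+a)\to w_1+(1-w_1)\Phi(y),\qquad G(y+a)\to\Phi(-y),$$

$$F_{w_2}(y-a)\to w_2\Phi(y),\qquad G(y-a)\to\Phi(y).$$

The two limits on the left have holomorphic inverses near $J$. By Hurwitz's theorem, $Q_{w_1}-a$ and $Q_{w_2}+a$ converge uniformly to these inverses on a smaller neighbourhood. The denominators in (A.9) then converge to functions that are positive on $J$. □

**Lemma 2.** *If $E$ is holomorphic near a closed disc of radius $r$ with real centre, and $|E(z)|\le K|\operatorname{Im}z|^{-2}$ on the disc, then $|E|\le8K/r^2$ on the concentric disc of radius $r/2$.*

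**Proof.** Take the centre to be $0$. On the circle, $|r^2-z^2|=2r|\operatorname{Im}z|$. Apply the maximum principle to $(r^2-z^2)^2E(z)$. □

**Lemma 3.** *Let $R$ be holomorphic on $\operatorname{Re}z>0$, with $|R(z)|\le(\operatorname{Re}z)^{-2}$. Let $\nu\ne0$ be a positive measure on $[0,\infty)$ with $\int(1+t)^{-2}\nu(dt)<\infty$. If $\int R(z+t)\,\nu(dt)=0$ for all $z$, then $R=0$.*

**Proof.** For $\chi\in C_c^\infty(\mathbb R)$ put

$$T(\chi)=\int_{\operatorname{Re}z=r}R(z)\Big(\int\chi(\xi)e^{\xi z}d\xi\Big)dz.$$

By Cauchy's theorem this does not depend on $r>0$. If $\chi$ is supported in $(-\infty,0)$, letting $r\to\infty$ gives $T(\chi)=0$.

Suppose $\chi$ is supported in $(0,\infty)$. Replacing $R(z)$ by $R(z+t)$ turns $T(\chi)$ into $T(\chi e^{-t\xi})$. Integration against $\nu$ gives $T(\chi\hat\nu)=0$, where $\hat\nu(\xi)=\int e^{-t\xi}\nu(dt)$ is smooth and positive for $\xi>0$. Thus $T$ vanishes on $(0,\infty)$ too.

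The bounded function $y\mapsto R(1+iy)$ therefore has Fourier transform supported at the origin, and is constant. So $R$ is constant, and its decay makes it zero. □

### A.2. Proof of the upper bound in Theorem 1

Fix a small $\varepsilon>0$. We claim that, for $w\in W$ and $u\in I$, the function $Q_w$ extends holomorphically to the disc of centre $u$ and radius $2(1-\varepsilon)p\sigma(u)$, with $|Q_w|\le2a$ there.

Let $x=Q_w(u)$. For a small absolute constant $c_0$, moving from $x$ to $z$ with $|z-x|\le c_0/a$ multiplies each Gaussian term of $f_w$ by a number within $1/2$ of $1$. Hence $|f_w(z)/f_w(x)-1|\le1/2$. By Rouché's theorem, $Q_w$ extends to the disc of radius $c_0f_w(x)/(2a)$. By (A.4), this radius exceeds $p\ge2p\sigma(u)$ when $|x|\ge K/a$, for a large constant $K$.

When $|x|\le K/a$, we have $u=w+O(p)$, so $\sigma(u)/\sigma(w)\to1$. The function $\sinh$ maps $|\operatorname{Im}s|<\pi/2$ conformally onto a domain containing $|\operatorname{Im}z|<1$. The claim now follows from (A.3) and Hurwitz's theorem.

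The extensions agree on overlaps because the discs have real centres. Average over $w$, and use Cauchy's estimate and (A.8). With $h=2(1-3\varepsilon)p$, the function $q_\Pi''\circ\theta$ is holomorphic and bounded by $Cap^{-3}$ on

$$|\operatorname{Re}\zeta|\le\ell+2\varepsilon,\qquad|\operatorname{Im}\zeta|\le h.$$

Put

$$r=\tanh\frac{\pi(\ell+2\varepsilon)}{4h},\qquad z_0=\frac1r\tanh\frac{\pi(\ell+\varepsilon)}{4h},\qquad \Theta(z)=q_\Pi''\Big(\theta\Big(\frac{4h}\pi\operatorname{artanh}(rz)\Big)\Big).$$

Then $|\Theta|\le Cap^{-3}$ on the unit disc, and $1-z_0\ge e^{-\pi(\ell+\varepsilon)/(2h)}$. By (A.7), $\Theta(\pm z_0)\ge1$, and every zero of $q_\Pi''$ in $(0,1)$ corresponds to a point of $(-z_0,z_0)$.

If $z_1,\dots,z_k$ are zeros in $[0,z_0]$, division by their Blaschke factors gives

$$1\le\Theta(z_0)\le Cap^{-3}\prod_{j=1}^k\frac{z_0-z_j}{1-z_0z_j}\le Cap^{-3}z_0^k.$$

Hence $k\le Ca^2e^{\pi(\ell+\varepsilon)/(2h)}$. The same holds on $[-z_0,0]$. By Rolle's theorem, the number of modes is at most one more than the number of zeros of $q_\Pi''$. Letting $\varepsilon\to0$ gives $\limsup p\log\mathcal N(D)\le\pi\ell/4=\pi\Lambda/8$. □

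### A.3. Proof of Proposition 1

Define the nonzero rational function

$$R(u)=\sum_{j=1}^Nc_j(u-u_0)^{-j-1}.$$

It has real coefficients, has zero residue, and vanishes at infinity. Moreover,

$$\psi(w)=\operatorname*{Res}_{u=u_0}R(u)q_w(u)=\operatorname*{Res}_{x=Q_w(u_0)}R(F_w(x)).\tag{A.10}$$

By (A.1), $\xi_w=x_w+i\pi/(2a)$ is a zero of $f_w$. By (A.3), the corresponding critical value is

$$U(w)=F_w(\xi_w)=w+2ip\sigma(w)+o(p),$$

locally uniformly. Thus $U$ has a holomorphic inverse $V$ on a fixed convex neighbourhood of $\mathcal B=W+i[0,1]$, with $V'=1+O(p)$. We measure height above the critical values by

$$Y(u)=\operatorname{Im}V(u)=\operatorname{Im}u-2p\operatorname{Re}\sigma(u)+o(p).$$

We have $Y(u)<\operatorname{Im}u$ near $\mathcal B$, and $Y(u)\ge\operatorname{Im}u-3p$ on $\mathcal B$. In particular $Y(u_0)<0$, so we may rescale the $c_j$ to have

$$\max\{Y(u)^2|R(u)|:u\in\mathcal B,\ Y(u)\ge0\}=1.\tag{A.11}$$

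By conjugation symmetry,

$$|R(u)|\le4|\operatorname{Im}u|^{-2}\quad\text{if }\operatorname{Re}u\in W,\ 6p\le|\operatorname{Im}u|\le1.\tag{A.12}$$

It suffices to show that $|\int_W\psi|\le C$ and $\int_W|\psi|\ge ca$.

**Step 1: use of the bound on $N$.** Choose $\delta\in(0,1)$ so that $\ell/\delta$ is an integer and

$$(1-\delta)(\ell-4\delta)>(1+\delta)(1-\varepsilon)\ell.$$

Put $h=2(1+\delta)p$ and $\lambda=(1-\delta)\pi/(2h)$. Then $Ne^{-\lambda(\ell-4\delta)}\to0$.

By (A.8), $Y(\theta(t+ih))\ge cp$ for $|t|\le\ell-\delta$. Hence $|R(\theta(t\pm ih))|\le B:=Cp^{-2}$ for these $t$. For $0<t\le\ell-\delta$ let

$$\mu(t)=\max\big\{\log^+(|R(\theta(\zeta))|/B):|\operatorname{Re}\zeta|=t,\ |\operatorname{Im}\zeta|\le h\big\}.$$

The maximum principle gives $|R|\le Be^{\mu(t)}$ outside $\theta([-t,t]+i[-h,h])$. In particular $\mu$ is nonincreasing.

The function $R$ is a polynomial of degree at most $N+1$ in $1/(u-u_0)$. By (A.12), it is bounded on a fixed disc about $u_0+i/2$. Cauchy's estimates for this polynomial give $|R|\le C^N$ on $|u-u_0|\ge c$. Thus $\mu(\delta)\le CN$.

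Let $2\delta\le t\le\ell-2\delta$. On $[t-\delta,t+\delta]+i[-h,h]$, the subharmonic function $\log^+(|R\circ\theta|/B)$ is at most

$$\mu(t-\delta)\,\frac{\cosh(\lambda(\operatorname{Re}\zeta-t))\cos(\lambda\operatorname{Im}\zeta)}{\cosh(\lambda\delta)\cos(\lambda h)},$$

because this harmonic function dominates it on the boundary. The same argument applies at $-t$. Hence $\mu(t)\le Ce^{-\lambda\delta}\mu(t-\delta)$. A fixed number of iterations gives

$$\mu(\ell-3\delta)\le CNe^{-\lambda(\ell-4\delta)}\le1.$$

Let $J=\theta([-\ell+2\delta,\ell-2\delta])$. On small fixed discs about its endpoints we now have $|R|\le Cp^{-2}$. Together with (A.12), this gives $|R(u)|\le C|\operatorname{Im}u|^{-2}$ on these discs. By Lemma 2 and (A.12), $R$ is bounded on the boundary of $J+i[-1,1]$. Therefore

$$|R|\le C\quad\text{outside the interior of }J+i[-1,1].\tag{A.13}$$

**Step 2: the integral of $\psi$.** By (A.10), and because $R$ has zero residue,

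$$\int_W\psi=\frac1{2\pi i}\oint R(u)\{S(u)-S(u_0)\}\,du.$$

Integrate around $J+i[-y_0,y_0]$ for a small fixed $y_0$. Both factors are bounded there, by (A.12), (A.13) and Lemma 1. Thus $|\int_W\psi|\le C$.

**Step 3: a transform with jump $\psi$.** For nonreal $w$ define

$$\Psi(w)=\int_{-X}^XR(F_w(x))\,dx,\qquad E(w)=\Psi(w)-\int_W\frac{\psi(t)}{w-t}\,dt.$$

These are holomorphic, since $\operatorname{Im}F_w(x)=G(x)\operatorname{Im}w\ne0$ for real $x$. For $w\in W$, the only real pole of the integrand is $Q_w(u_0)\in(-X,X)$. It moves downwards when $w$ moves upwards. Indenting the path and using (A.10), we see that the lower boundary value of $\Psi$ minus the upper one is $2\pi i\psi$. The Cauchy integral has the same jump. Hence $E$ is holomorphic across $(w_1,w_2)$.

We next show that

$$|\Psi(v+ib)|\le Cab^{-2}\qquad(v\in W,\ 0<b\le1).\tag{A.14}$$

Write $w=v+ib$. If $b\ge e^{-a^2/20}$, then (A.14) follows from $G\ge c$, (A.12) and (A.13).

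If $b<e^{-a^2/20}$, we move the path to the other three sides of the rectangle $[-X,X]+i[0,y]$, where $y=\operatorname{Im}\xi_w\sim\pi/(2a)$. There are three kinds of pieces.

*The middle of the top side.* For real $|s|\le3a^2/4$, put $Z(s)=F_w(\xi_w+s/a)$. By (A.1),

$$Z(s)-U(w)=2i\sigma(w)\frac{\varphi(a)}a\int_0^se^{-(\xi_w+r/a)^2/2}\sinh r\,dr.\tag{A.15}$$

As $\xi_w=O(1/a)$, the exponential has modulus comparable to $e^{-r^2/(2a^2)}$. Its argument is at most $3\pi/8+o(1)$ in absolute value, and $\arg\sigma(w)=o(1)$. Set

$$k(s)=p\int_0^{|s|}e^{-r^2/(2a^2)}\sinh r\,dr.$$

Then $|Z(s)-U(w)|\le Ck(s)$ and $\operatorname{Im}(Z(s)-U(w))\ge ck(s)$. The integrand defining $k$ has logarithmic derivative at least $1/4$. Consequently, within the range considered,

$$k(s+t)\ge e^{t/4}k(s)\ \ (s,t\ge0),\qquad k(s)\ge cps^2,\qquad k(3a^2/4)=e^{-a^2/32+o(a^2)}.\tag{A.16}$$

Since $V'=1+O(p)$, we get $Y(Z(s))\ge b+ck(s)$. Thus $\operatorname{Im}Z(s)>0$, and (A.11) and (A.13) give

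$$|R(Z(s))|\le C(b+k(s))^{-2}.\tag{A.17}$$

*The rest of the top side.* Let $x=t+iy$ with $3a/4-1\le t\le X$. By (A.2),

$$\operatorname{Im}F_w(x)=(1-v)\varphi(t-a)\int_0^ye^{r^2/2}\cos((t-a)r)\,dr+O(b+p)\ge e^{-a^2/30}.$$

Negative $t$ is symmetric. Hence $|R(F_w(x))|\le Ce^{a^2/15}$ on these pieces.

*The vertical sides.* Here $F_w=F_v(\pm X)+o(1)$, so $|R(F_w)|\le C$. Also $\operatorname{Re}f_w\ge c$, so $\operatorname{Im}F_w$ increases upwards from $bG(\pm X)>0$.

The harmonic function $\operatorname{Im}F_w$ is thus positive on the boundary of the rectangle, and hence inside. No pole is crossed. Since $e^{a^2/15}\le b^{-4/3}$,

$$a\Psi(w)=\mathcal I(w)+O(a^2b^{-4/3}),\qquad\mathcal I(w):=\int_{|s|\le3a^2/4}R(Z(s))\,ds.\tag{A.18}$$

With (A.17), this proves (A.14).

**Step 4: the integral of $|\psi|$.** Suppose, for a contradiction, that $\int_W|\psi|=o(a)$ along a sequence $a\to\infty$. We pass to subsequences freely.

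By (A.14), symmetry and Lemma 2, $|E|\le Ca$ on a fixed neighbourhood $\mathcal O$ of $J$. For $w\in\mathcal O$ with $b=\operatorname{Im}w>0$, it follows that

$$|\Psi(w)|\le Ca/b,\qquad\text{and}\qquad|\mathcal I(w)|\le Ca^2b^{-4/3}\ \text{ if }b<e^{-a^2/20}.\tag{A.19}$$

By (A.12), (A.13) and Montel's theorem, $R$ converges locally uniformly off $J$ to a function $R_\infty$ that vanishes at infinity. For fixed nonreal $w\in\mathcal O$, we have $F_w(x)=w+o(1)$ uniformly on $|x|\le a-\sqrt a$, and $R(F_w(x))$ is bounded on $[-X,X]$. Hence $\Psi(w)/(2a)$, and therefore $E(w)/(2a)$, tends to $R_\infty(w)$. Since $E/a$ is bounded on $\mathcal O$, Vitali's theorem extends $R_\infty$ across $J$. Thus $R_\infty=0$.

Let $u_*$ attain the maximum in (A.11), and from now on put $b=Y(u_*)$ and $w_*=V(u_*)$. Since $b^2|R(u_*)|=1$ and $R_\infty=0$, we have $b\to0$. By (A.13), $\operatorname{Re}u_*\in J$, so $w_*\in\mathcal O$. Cauchy's estimate gives

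$$b^2|R(u)-R(u_*)|\le C|u-u_*|/b\qquad(|u-u_*|\le b/4).\tag{A.20}$$

One of the following three cases holds along a subsequence.

*Case 1: $b\ge e^{-a^2/20}$.* Use the real path for $\Psi(w_*)$. For $|x|\le2a/3$, (A.2) gives $F_{w_*}(x)-u_*=O(e^{-a^2/18})=o(b)$. By (A.20), this part contributes $(4/3+o(1))a$ to $b^2\Psi(w_*)$ in modulus.

For $2a/3\le|x|\le a-\sqrt a$ we have $G=1-o(1)$, so $b^2|R(F_{w_*}(x))|\le1+o(1)$ by (A.11) and (A.13). This part contributes at most $(2/3+o(1))a$. The rest contributes $O(\sqrt a)$. Hence $b^2|\Psi(w_*)|\ge a/2$, whereas (A.19) gives $b^2|\Psi(w_*)|\le Cab=o(a)$.

*Case 2: $b<e^{-a^2/20}$ and $b/p\to\infty$.* Take $w=w_*$ in (A.18). By (A.16) there is $s_b\in(0,3a^2/4)$ with $k(s_b)=b$. Moreover $s_b\to\infty$, because $k(s)\le p\cosh s$. From (A.16), (A.17) and (A.20),

$$b^2|R(Z(s))-R(u_*)|\le Ck(s)/b\le Ce^{-(s_b-|s|)/4}\qquad(|s|\le s_b),$$

$$b^2|R(Z(s))|\le Ce^{-(|s|-s_b)/2}\qquad(|s|\ge s_b).$$

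Thus $b^2|\mathcal I(w_*)|\ge2s_b-C\to\infty$. But (A.19) bounds this quantity by $Ca^2b^{2/3}\to0$.

*Case 3: $b/p\to\beta\in[0,\infty)$.* Locally uniformly on $\operatorname{Re}z>0$,

$$Y(u_*+ib(z-1))=b(\operatorname{Re}z+o(1)).$$

So we may assume that $b^2R(u_*+ib(z-1))$ converges locally uniformly to a function $R_*$ with

$$|R_*(z)|\le(\operatorname{Re}z)^{-2},\qquad|R_*(1)|=1.$$

We may also assume $\sigma(u_*)\to\sigma_*>0$.

Fix $z$ and take $w=V(u_*+ib(z-1))$. By (A.19), $b^2\mathcal I(w)=O(a^2b^{2/3})$. By (A.15), uniformly for bounded $s$,

$$Z(s)=u_*+ib(z-1)+2ip\sigma_*(\cosh s-1)(1+o(1)).$$

By (A.16) and (A.17), $b^2|R(Z(s))|$ is at most $(1+ps^2/b)^{-2}$ times a constant depending on $z$. If $\beta>0$, dominated convergence gives

$$\int_{\mathbb R}R_*\big(z+2\sigma_*\beta^{-1}(\cosh s-1)\big)\,ds=0.$$

If $\beta=0$, substitute $s=t\sqrt{b/p}$. As $\sqrt{p/b}\,a^2b^{2/3}\to0$, we obtain

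$$\int_{\mathbb R}R_*(z+\sigma_*t^2)\,dt=0.$$

The identity obtained holds for every $z$ with $\operatorname{Re}z>0$. Lemma 3 then gives $R_*=0$, contradicting $|R_*(1)|=1$.

All three cases are impossible. Hence $\int_W|\psi|\ge ca$ for large $a$, and Step 2 completes the proof. □

### A.4. Proof of Theorem 2 and of the lower bound in Theorem 1

(i) Here $q_\Pi'=S'/|W|$. By (A.4), the first term of (A.9) is arbitrarily large when $|u-w_1|+p$ is small. The second term is bounded near $w_1$, by (A.5). The roles are reversed near $w_2$. So, for a small fixed $\delta$ and large $a$, we have $|S'|\ge1$ within $2\delta$ of either endpoint.

On $[w_1+\delta,w_2-\delta]$, the limit in Lemma 1 is therefore not identically zero. By Hurwitz's theorem, $S'$ has a bounded number of zeros there. Outside $[w_1-\delta,w_2+\delta]$ it has at most two zeros, by (A.7).

(ii) Apply Proposition 1 with $\varepsilon/2$, taking the largest even $N$ allowed. The functions $\psi_j(w)=q_w^{(j)}(u_0)/j!$, $1\le j\le N$, are linearly independent in $L^1(W)$. On their span, integration over $W$ is a functional of norm at most $C/D$. By the Hahn–Banach theorem there is a function $g_0$ with

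$$\|g_0\|_\infty\le C/D,\qquad\int_W\psi_j(1-g_0)=0\quad(1\le j\le N).$$

Independence also gives bounded functions $g_1,\dots,g_N$ with $\int_W\psi_ig_j=\mathbf 1_{\{i=j\}}$.

Write the Chebyshev polynomial of degree $N$ as $T_N(t)=\sum_jy_jt^j$. With $D$ now fixed, put

$$\rho_\tau=1-g_0+\sum_{j=1}^N\tau^{N+1/2-j}y_jg_j.$$

As $\tau\downarrow0$, $\rho_\tau\to1-g_0$ uniformly. Taylor's formula gives, uniformly for $|t|\le1$,

$$\int_W\{q_w(u_0+\tau t)-q_w(u_0)\}\rho_\tau(w)\,dw=\tau^{N+1/2}\{T_N(t)-y_0\}+O(\tau^{N+1}).$$

The polynomial $T_N$ alternates between $1$ and $-1$ at $N+1$ points of $[-1,1]$, beginning and ending with $1$. For small $\tau$, the left side therefore has at least $N/2$ local minima. The probability density $\rho=\rho_\tau/\int_W\rho_\tau$ has the required properties.

Almost surely, $q_{\Pi_m}$ converges to $q_\Pi$ at the $N+1$ corresponding points. Hence the alternation persists for all large $m$. Letting $\varepsilon\to0$ also gives the lower bound in Theorem 1. □

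### A.5. Proof of Theorem 3

(i) Suppose $f_\Pi$ has $r$ pronounced modes, at quantile levels $u_1<\dots<u_r$. Each interval $(u_j,u_{j+1})$ contains a local maximum of $q_\Pi$, which lies in $I$ by (A.7). Thus $u_2,\dots,u_{r-1}\in I$, and

$$2(r-3)\log2\le\int_I\frac{|q_\Pi'|}{q_\Pi}\le\int_I\int\frac{|q_w'(u)|}{q_\Pi(u)}\,\Pi(dw)\,du.$$

For $|u-w|>\sqrt p$, (A.5) and (A.6) give $|q_w'(u)|\le Cap^{-1/2}q_w(u)$. This region contributes at most $Cap^{-1/2}=o(1/(a^2p))$.

For the other region, let $L=\lfloor\log_2p^{-1/2}\rfloor\asymp a^2$. Put $d_j(w)=2^j\Pi(\Delta_j(w))$, where $\Delta_j(w)$ is the half-open dyadic interval of length $2^{-j}$ containing $w$. If $|u-w|\le\sqrt p$, then (A.5) gives

$$q_\Pi(u)\ge\frac ca\int\frac{\Pi(dv)}{|v-w|+\sqrt p}\ge\frac ca\sum_{j=1}^Ld_j(w).$$

By the inequality between arithmetic and harmonic means,

$$\frac1{q_\Pi(u)}\le\frac{Ca}{L^2}\sum_{j=1}^L\frac1{d_j(w)}.$$

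Now $\int\Pi(dw)/d_j(w)\le1$ for each $j$. Also $\int_I|q_w'|\le C/(ap)$, by (A.5) and because $q_w$ has at most three critical points. This region therefore contributes at most $C/(Lp)\le C/(a^2p)$.

(ii) By (A.5), $q_{\Pi_m}(\omega_i)\ge2A$ for every $i$, where $A=c/(map)$. Since $\int_Wq_{\Pi_m}\le2X$, the set $\{u\in W:q_{\Pi_m}(u)>A\}$ has length at most $\eta=Cma^2p$.

Consider the $m-1$ intervals between consecutive ordered weights. Call one *good* if it contains a point where $q_{\Pi_m}\le A$, and choose such a point in each good interval. Consecutive chosen points are separated by a point where $q_{\Pi_m}\ge2A$. So there are at least as many pronounced modes as good intervals.

For $s>0$, at most $\eta/s$ intervals of length at least $s$ fail to be good. The expected number of intervals shorter than $s$ is at most $\binom m2\,2s/|W|$. Taking $s=\sqrt\eta/m$ bounds the expected number of intervals that are not good by $Cm\sqrt\eta$. This proves (ii).

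The last assertion follows from (i) and from (ii) with $m=\lfloor c/(D^2p)\rfloor$, for small $c$. □
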